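# Controller Identifiability without a Known Center: From Logarithmic to Fourth-Root Local Regret in Structured Adaptive LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether one policy can attain the local minimax regret of structured linear–quadratic regulation around all nominal models at once. The dynamics are affine in a parameter lying in a sufficiently small fixed ball of stabilizable and observable models. The noise is i.i.d. with zero mean and finite positive definite covariance, and our lower bounds also require finite Fisher information. Regret at horizon $T$ is maximized over a neighborhood with radius of order $T^{-1/4}$. Liu showed that controller identifiability at the center of this neighborhood permits $O(\log T)$ regret when the center is known. We show that this knowledge is essential. For the scalar plant with two unknown coefficients, the controller identifiable centers form a segment, and any policy has local regret $o(T^{1/4})$ at only countably many of them. In general, two bilinear maps assign to each controller identifiable center a rational exponent $\alpha\in[0,1/4]$. One policy, using neither the center, the horizon, nor the noise law, has local regret $O(T^\alpha+\log T)$ at all these centers. Where $\alpha>0$, any policy attains $o(T^\alpha)$ only on a null subset of each class of centers indistinguishable under optimal feedback. Every rational exponent in $(0,1/4]$ occurs. For a known center and radius $r$, we show that the term $Tr^4$ in Liu's upper bound is in general necessary up to $r=T^{-1/6}$ and improves to $r\sqrt T$ beyond it.

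**Keywords.** Adaptive control, controller identifiability, linear–quadratic regulator, local minimax regret, superefficiency.

## 1. Introduction

In adaptive linear–quadratic regulation (LQR), a controller must learn the dynamics from the trajectory it is regulating. With both system matrices unknown, the optimal regret has order $\sqrt T$ up to logarithmic factors [2, 3]. Prior structure can make it polylogarithmic [4, 5]. The obstacle to fast rates is that optimal feedback can hide model changes that alter the optimal gain [6]. Ziemann and Sandberg [7] derived a square-root local lower bound from this obstacle and asked whether its absence suffices for logarithmic regret.

Liu [1] calls its absence *controller identifiability* (CI) and classifies minimax regret on balls of radius $\varepsilon T^{-1/4}$. The regret is $O(\log T)$ if CI holds at the center and has order $\sqrt T$ otherwise. The policy attaining the logarithmic bound is built from that center. Vignola, Zeilinger, and Lee [8] need no nominal model and obtain $O(\log^2T)$ regret at each fixed plant satisfying CI, but their bound is not locally uniform. They observe that neither guarantee implies the other. In later work, Liu [9] determines minimax rates on fixed parameter balls with Gaussian noise, including partial observation. Those rates are set by the hardest models in the ball, so they do not describe performance near a CI center.

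We ask whether a guarantee can be both locally uniform and free of the center. In regular estimation problems it can: the local minimax bound is computed with the center known, and an efficient estimator attains it without that knowledge [10]. In adaptive LQR the two rates can differ by a power of $T$.

The plant $x_{t+1}=ax_t+bu_t+w_{t+1}$ shows why. CI holds at every center $(0,b)$, because zero input is optimal there for all $b$. Each local ball also contains plants with $a\asymp T^{-1/4}$, where an error $\delta$ in $b$ causes a gain error of order $a\delta$. Probing with total energy $E$ leaves $\delta^2\approx1/E$. This suggests a cost of $E+Ta^2/E$, which is at least of order $T^{1/4}$. A known center avoids this cost by supplying $b$ to accuracy $T^{-1/4}$.

Our contributions are the following. They concern a small fixed parameter ball and noise with finite variance, and the lower bounds assume finite Fisher information.

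1) We determine the local regret attainable without the center. A second-order quantity assigns an exponent $\alpha\le1/4$ to each CI center, and one anytime policy attains $O(T^\alpha+\log T)$ at all of them. Where $\alpha>0$, we prove a matching lower bound at almost every center of each fiber, meaning a set of centers indistinguishable under their common optimal feedback.

2) We realize every rational exponent in $(0,1/4]$ on fibers where the known-center rate is $\log T$. The exponent $1/4$ occurs even with a known state matrix. Thus the locally uniform answer to the question of [7] given in [1, Corollary 1] does not extend to a single policy.

3) We describe the exceptional centers for the exponent $1/4$. On a one-dimensional fiber they are countable, and any countable set can be served with nearly logarithmic regret. With Gaussian noise, logarithmic regret at one center with this exponent forces nearly square-root regret at neighboring CI centers.

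4) We sharpen the dependence on the radius in [1, Proposition 1], and determine it up to constants for the scalar plant.

Several ideas come from earlier work. Doubling epochs with sign probes, contraction of inherited error on a small parameter set, two-point bounds that charge information to regret, and rational exponents from Łojasiewicz inequalities all appear in [9]. There the probing schedule is computed from the parameter set, whereas ours is chosen from data. The exceptional sets parallel results on superefficiency by Le Cam [11] and Vovk [12]. The penalty at neighboring centers is in the spirit of Brown and Low [13], and the treatment of countable sets is in the spirit of Cover [14]. The product $a\delta$ resembles weak identification in econometrics [15].

Section 2 formulates the problem and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 constructs the examples, and Section 7 discusses scope.

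*Notation.* Vector norms are Euclidean and matrix norms are Frobenius. The pseudoinverse $L^\dagger$ refers to the corresponding inner products. We write $a\asymp b$ when $a/b$ is bounded above and away from zero. Constants $c,C>0$ may change from line to line. They may depend on the model family, noise law, and initial state, and in local statements on $\varepsilon$ and the center, but never on $T$.

## 2. Problem Formulation

### 2.1. System model and optimal control

The state is observed, $x_0$ is fixed, and
$$x_{t+1}=A_\theta x_t+B_\theta u_t+w_{t+1},\qquad A_\theta=A_0+A[\theta],\quad B_\theta=B_0+B[\theta].$$
The matrices $A_0,B_0$ and the linear maps $A[\cdot],B[\cdot]$ on $\mathbb R^d$ are known. Redundant parameters have been removed, so $v\mapsto(A[v],B[v])$ is injective. The stage cost is $x^\top Qx+u^\top Ru$ with known $Q\succeq0$ and $R\succ0$.

**Assumption 1.** The $w_t$ are i.i.d. with zero mean and finite covariance $W\succ0$. Their law does not depend on $\theta$.

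Suppose $(A_\theta,B_\theta)$ is stabilizable and $(Q^{1/2},A_\theta)$ is observable. The Riccati equation then has a unique positive semidefinite solution $P_\theta$, which is smooth in $\theta$ [1, Lemma 4]. Put
$$S_\theta=R+B_\theta^\top P_\theta B_\theta,\quad K_\theta=S_\theta^{-1}B_\theta^\top P_\theta A_\theta,\quad F_\theta=A_\theta-B_\theta K_\theta,\quad Y_\theta=P_\theta F_\theta .$$
The optimal feedback is $u=-K_\theta x$, and
$$P_\theta=Q+K_\theta^\top RK_\theta+F_\theta^\top P_\theta F_\theta,\qquad RK_\theta=B_\theta^\top Y_\theta.\tag{1}$$
Define
$$\mathcal Z_\theta v=A[v]-B[v]K_\theta,\qquad \mathcal H_\theta v=B[v]^\top Y_\theta,\qquad \Delta(\theta,\eta)=\|K_\theta-K_\eta\|+\|Y_\theta-Y_\eta\|.$$
With the gain held fixed, $\mathcal Z_\theta v$ is the change in the closed loop caused by a parameter change $v$. The term $\mathcal H_\theta v$ is the direct change in the second identity of (1). The definitions give
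$$\|(\mathcal Z_\theta-\mathcal Z_\eta)v\|+\|(\mathcal H_\theta-\mathcal H_\eta)v\|\le\Delta(\theta,\eta)\|B[v]\|.\tag{2}$$

Call a closed ball $\Theta$ of positive radius *regular* if its models are stabilizable and observable and, for some norm $|\cdot|_*$ and $\gamma\in(0,1)$,
$$|(A_\theta-B_\theta K_\eta)x|_*\le\gamma|x|_*\qquad\text{for all }\theta,\eta\in\Theta\text{ and all }x.\tag{3}$$

**Lemma 1.** For a regular ball there is $C_1$ such that, whenever $\theta$ and $\eta=\theta+v$ lie in it,
$$\Delta(\theta,\eta)\le C_1(\|\mathcal Z_\theta v\|+\|\mathcal H_\theta v\|),\tag{4}$$
$$\|\mathcal H_\theta v\|\le C_1(\|\mathcal Z_\theta v\|+\|K_\eta-K_\theta\|).\tag{5}$$

The proof is in Appendix A.1.

**Assumption 2.** The parameter lies in a known regular ball $\Theta$, independent of $T$, and $C_1\|B[\eta-\theta]\|\le1/4$ for all $\theta,\eta\in\Theta$.

Every sufficiently small ball about a stabilizable and observable model qualifies. Indeed, (3) follows from continuity, and $C_1$ stays valid when the ball shrinks. The admissible radius does not depend on the noise. By injectivity, uniformly on $\Theta$,
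$$\|v\|\le C(\|\mathcal Z_\theta v\|+\|B[v]\|).\tag{6}$$

The lower bounds use the same noise regularity as [1].

**Assumption 3.** The noise has a density whose square root $f$ has a square-integrable weak gradient.

### 2.2. Regret and local regret of a policy

Let $\mathcal F_t=\sigma(x_0,u_0,\dots,u_{t-1},x_t)$. A policy draws $u_t$ given $\mathcal F_t$ from a kernel that does not depend on $\theta$. Unless stated otherwise, it may depend on $T$ and the noise law. Let $V_T^\pi(\theta)$ be its expected cost over times $0,\dots,T-1$. The regret is $R_T^\pi(\theta)=V_T^\pi(\theta)-V_T^\star(\theta)$, where $V_T^\star(\theta)$ is the optimal cost with $\theta$ known.

Fix $\varepsilon>0$. A *center* is any interior point $\theta_0$ of $\Theta$. The *local regret* of $\pi$ at this center is
$$\mathfrak R_T^\pi(\theta_0)=\sup\{R_T^\pi(\theta):\theta\in\Theta,\ \|\theta-\theta_0\|<\varepsilon T^{-1/4}\}.\tag{7}$$
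Open balls make this function lower semicontinuous in $\theta_0$, and hence measurable.

Under Assumptions 1–3, [1, Theorem 1] evaluates $\inf_\pi\mathfrak R_T^\pi(\theta_0)$. It is bounded if $DK_{\theta_0}=0$, has order $\log T$ if CI holds and $DK_{\theta_0}\ne0$, and has order $\sqrt T$ if CI fails. That infimum is taken separately for each center. We fix the policy first and let the center vary.

We will pass between regret and the control loss $L_t(\theta)=\sum_{k<t}\|u_k+K_\theta x_k\|^2$.

**Lemma 2.** Under Assumptions 1 and 2, uniformly in $\pi$ and $\theta\in\Theta$, we have $R_T^\pi(\theta)\le C(1+\mathbb E_\theta L_T(\theta))$. For sufficiently large $T$ and $t=\lfloor T/2\rfloor$,
$$\mathbb E_\theta L_t(\theta)\le C(1+R_T^\pi(\theta)),\qquad \mathbb E_\theta\sum_{k<t}\|x_k\|^2\le C(T+R_T^\pi(\theta)).$$

This is a version of [1, Lemma 13] for a fixed ball. Appendix A.2 gives the proof.

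### 2.3. Controller identifiability and a second-order exponent

CI at $\theta_0$ means $\ker\mathcal Z_{\theta_0}\subseteq\ker DK_{\theta_0}$. On $\ker\mathcal Z_{\theta_0}$ we have $S_{\theta_0}DK_{\theta_0}[v]=\mathcal H_{\theta_0}v$ [1, Lemma 2]. Hence CI is equivalent to $\ker\mathcal Z_{\theta_0}\subseteq\ker\mathcal H_{\theta_0}$.

For a CI center, let $\mathcal N=\ker\mathcal Z_{\theta_0}$, and call $\mathcal C=(\theta_0+\mathcal N)\cap\operatorname{int}\Theta$ a *CI fiber*. By (4), $K$ and $Y$ are constant on $\mathcal C$. All its points therefore satisfy CI and share the same two maps, which we write as $\mathcal Z$ and $\mathcal H$. Let $\operatorname{vol}$ denote Lebesgue measure on $\mathcal C$.

A direction $n\in\mathcal N$ is invisible and harmless on the fiber. To measure how this changes after a displacement in direction $m\in\mathbb R^d$, define the bilinear maps
$$\begin{aligned}\mathsf z_{\theta_0}(m,n)&=(I-\mathcal Z\mathcal Z^\dagger)\big(B[n]DK_{\theta_0}[m]\big),\\ \mathsf h_{\theta_0}(m,n)&=B[n]^\top DY_{\theta_0}[m]+\mathcal H\mathcal Z^\dagger\big(B[n]DK_{\theta_0}[m]\big).\end{aligned}\tag{8}$$
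The first measures the visibility that $n$ gains and that no other parameter change can cancel. The second measures the effect on the gain that remains after this cancellation. We omit the subscript when the center is clear. Set
$$\omega_{\theta_0}(s)=\max\{\|\mathsf h(m,n)\|:\ \|m\|\le1,\ n\in\mathcal N,\ \|n\|\le1,\ \|\mathsf z(m,n)\|\le s\}.\tag{9}$$
This function is bounded and semialgebraic. Near zero it therefore either vanishes or is comparable to a nonnegative rational power of $s$ [20].

**Definition 1.** At a CI center, define the rational numbers $\lambda=\lambda(\theta_0)\in[0,1]$ and $\alpha(\theta_0)\in[0,1/4]$ by
$$s+\omega_{\theta_0}(s)\asymp s^{\lambda}\quad(s\downarrow0),\qquad \alpha(\theta_0)=\frac{1-\lambda}{4-2\lambda}.\tag{10}$$

By compactness, $\alpha(\theta_0)=1/4$ exactly when some pair $(m,n)$ satisfies
$$\mathsf z(m,n)=0,\qquad\mathsf h(m,n)\ne0.\tag{11}$$

**Lemma 3.** Under Assumption 2, fix a CI fiber. There are $r_0\in(0,1)$ and $C$ such that the following holds for $\theta_0\in\mathcal C$, $\|m\|\le1$, $0<r\le r_0$, and $\theta=\theta_0+rm\in\Theta$. For $n\in\mathcal N$, the vector $\tilde n=n+r\mathcal Z^\dagger(B[n]DK_{\theta_0}[m])$ satisfies $\|\tilde n-n\|\le Cr\|n\|$ and
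$$\|\mathcal Z_\theta\tilde n+r\mathsf z(m,n)\|+\|\mathcal H_\theta\tilde n-r\mathsf h(m,n)\|\le Cr^2\|n\|.\tag{12}$$
If $n$ is the orthogonal projection of $v\in\mathbb R^d$ onto $\mathcal N$, then
$$\begin{aligned}r\|\mathsf z(m,n)\|&\le C(\|\mathcal Z_\theta v\|+r^2\|n\|),\\ \|\mathcal H_\theta v\|&\le r\|\mathsf h(m,n)\|+C(\|\mathcal Z_\theta v\|+r^2\|n\|).\end{aligned}\tag{13}$$

The proof is in Appendix A.3.

## 3. Main Results

### 3.1. Classification without a known center

**Theorem 1.** Suppose Assumptions 1 and 2 hold.

1. Algorithm 1, which uses neither $\theta_0$, $\varepsilon$, $T$, nor the noise law, has regret $O(\sqrt T)$ uniformly on $\Theta$. At every CI center it satisfies
$$\mathfrak R_T^\pi(\theta_0)=O\big(T^{\alpha(\theta_0)}+\log T\big).$$
2. Suppose Assumption 3 also holds. For a CI fiber $\mathcal C$, let $\mathcal C_+=\{\theta_0\in\mathcal C:\alpha(\theta_0)>0\}$. Then
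$$\lim_{\kappa\downarrow0}\ \limsup_{T\to\infty}\ \sup_\pi\ \operatorname{vol}\{\theta_0\in\mathcal C_+:\mathfrak R_T^\pi(\theta_0)\le\kappa T^{\alpha(\theta_0)}\}=0.\tag{14}$$
In particular, every policy satisfies $\limsup_T T^{-\alpha(\theta_0)}\mathfrak R_T^\pi(\theta_0)>0$ at almost every $\theta_0\in\mathcal C_+$.

The two parts are proved in Sections 4.3 and 5.2. The lower bound covers policies that know the fiber, $\varepsilon$, the horizon, and the noise law. An exceptional set is unavoidable, since the policy of [1] serves any one prescribed center.

**Remark 1.** Under Assumption 3, the lower bounds of [1] show that Algorithm 1 is also rate optimal where CI fails, and where $\alpha=0$ and $DK_{\theta_0}\ne0$. If $\mathcal N=\{0\}$, then $\alpha=0$. The polynomial price thus arises only where CI holds without plant identifiability, which requires a singular $A_{\theta_0}$ [1, Corollary 2].

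### 3.2. Possible exponents and exceptional centers

**Theorem 2.** At a CI center with $\dim\mathcal N=1$, the exponent $\alpha$ is $0$ or $1/4$. For every rational $\alpha_*\in(0,1/4]$, there is a family satisfying Assumption 2, with $Q=I$ and $R=I$, that has a CI fiber on which $\alpha\equiv\alpha_*$ and $DK$ never vanishes. For $\alpha_*=1/4$, one can take either a scalar plant or a family with known state matrix.

The proof is in Section 6. On these fibers, under Assumptions 1 and 3, every center has local minimax regret of order $\log T$. Yet any given policy fails to attain $o(T^{\alpha_*})$ at almost all of them.

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

1. Under Assumption 3, let $\mathcal C$ be a one-dimensional CI fiber. For every policy, at most countably many $\theta_0\in\mathcal C_+$ satisfy $\mathfrak R_T^\pi(\theta_0)=o(T^{1/4})$.
2. For every countable set of CI centers and every sequence $g_T\to\infty$, some policy, depending on the horizon and noise law, has $\mathfrak R_T^\pi(\theta_0)=O(g_T\log T)$ at each center in the set.
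3. Let the noise be Gaussian, $\alpha(\theta_0)=1/4$, and $\mathfrak R_T^\pi(\theta_0)=O(\log T)$. There are a unit vector $n\in\mathcal N$ and a constant $C_\pi$ such that, for each sufficiently small $\delta\ne0$,
$$\mathfrak R_T^\pi(\theta_0+\delta n)\ge T^{1/2-C_\pi\delta^2}\qquad\text{for all sufficiently large }T.$$

Parts 1 and 3 are proved in Section 5.3, and part 2 in Appendix D.1. Every center $\theta_0+\delta n$ in part 3 satisfies CI. In particular, the factor $g_T$ in part 2 cannot in general be removed.

### 3.3. Known center and uncertainty radius

For a known CI center, let $\mathcal R_T(r)=\inf_\pi\sup_{\|\theta-\theta_0\|\le r}R_T^\pi(\theta)$. For small $r$ and large $T$, [1, Proposition 1] gives
$$c\log(1+Tr^2)-C\le\mathcal R_T(r)\le C[1+\log(1+Tr^2)+Tr^4],\tag{15}$$
where the lower bound needs Assumption 3 and $DK_{\theta_0}\ne0$.

**Proposition 1.** Under Assumptions 1 and 2, let $\theta_0$ be a CI center. For all $\theta\in\Theta$ and $T\ge2$, Algorithm 1 satisfies
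$$R_T^\pi(\theta)\le C\big(\log T+\|\theta-\theta_0\|\sqrt T\big).\tag{16}$$
If Assumption 3 holds and $\alpha(\theta_0)=1/4$, then, uniformly for small $r$ and large $T$,
$$\mathcal R_T(r)\ge c\min\{Tr^4,T^{1/3}\}-C.\tag{17}$$
For the scalar plant of Section 6.1, under the same assumptions,
$$1+\mathcal R_T(r)\asymp1+\log(1+Tr^2)+\min\{Tr^4,r\sqrt T\}.\tag{18}$$

The proof is in Appendix D.2.

## 4. Adaptive Probing and Regret Upper Bounds

### 4.1. Certainty equivalence with estimated probing energy

For $N\ge1$, let $\Gamma_N(\theta)$ be the least $E\ge1$ such that
$$N\|\mathcal H_\theta v\|^2\le E\big(N\|\mathcal Z_\theta v\|^2+E\|B[v]\|^2\big)\qquad\text{for all }v.\tag{19}$$
The bracket represents the information gathered in $N$ steps with probing energy $E$. The condition asks that errors left unresolved by this information cost at most $E$. It is a matrix inequality that is monotone in $E$, so $\Gamma_N$ can be computed by bisection. The function $\Gamma_N$ is semialgebraic, and $\Gamma_N\le\bar y\sqrt N$ with $\bar y=\max\{1,\max_\Theta\|Y_\theta\|\}$.

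An *epoch* with parameters $(\eta,N,E)$, where $\eta\in\Theta$ and $1\le E\le\bar yN$, applies
$$u_t=-K_\eta x_t+\sqrt{E/N}\,\xi_t$$
for $N$ steps. The entries of the $\xi_t$ are independent uniform signs. Fix a closed Frobenius ball $\mathcal G$ containing all $A_\theta-B_\theta K_\eta$ with $\theta,\eta\in\Theta$. With sums over the epoch, compute
$$\widehat G=\operatorname{proj}_{\mathcal G}\Big[\Big(\sum x_{t+1}x_t^\top\Big)\Big(\sum x_tx_t^\top\Big)^\dagger\Big],\qquad \widehat B=\frac1{\sqrt{NE}}\sum x_{t+1}\xi_t^\top .$$
The epoch returns the unique minimizer over $\theta'\in\Theta$ of
$$N\|A_{\theta'}-B_{\theta'}K_\eta-\widehat G\|^2+E\|B_{\theta'}-\widehat B\|^2 .$$

> **Algorithm 1.** Choose any $\widehat\theta_0\in\Theta$. For $j=0,1,2,\dots$:
> 1. Set $N_j=2^j$ and $E_j=\Gamma_{N_j}(\widehat\theta_j)$.
> 2. Starting at time $\tau_j=2^j-1$, run an epoch with parameters $(\widehat\theta_j,N_j,E_j)$.
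> 3. Let $\widehat\theta_{j+1}$ be the parameter it returns.

### 4.2. Estimation and gain error

**Lemma 4.** Under Assumptions 1 and 2, run successive epochs of deterministic lengths, choosing $\eta$ and $E$ from the history at the start of each. Suppose an epoch $(\eta,N,E)$ starts at time $\tau$ and returns $\theta+v$, where $\theta$ is the true parameter. Put $\chi=N\|\mathcal Z_\eta v\|^2+E\|B[v]\|^2$. Then, with a uniform constant,
$$\mathbb E[\|x_t\|^2\mid\mathcal F_\tau]\le C(1+\gamma^{t-\tau}\|x_\tau\|^2)\qquad(t\ge\tau),\tag{20}$$
$$\mathbb E[\chi\mid\mathcal F_\tau]\le C\qquad\text{on }\{\|x_\tau\|^2\le N\}.\tag{21}$$

The proof is in Appendix B. The algorithm evaluates $\Gamma_N$ at an estimate, but its regret is controlled by the value at the true parameter.

**Proposition 2.** Under Assumptions 1 and 2, Algorithm 1 satisfies, uniformly in $\theta\in\Theta$ and $T\ge1$,
$$R_T^\pi(\theta)\le C\sum_{j:\,2^j\le T}\Gamma_{2^j}(\theta).\tag{22}$$

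*Proof.* We first compare the energies at two parameters. With $E=\Gamma_N(\theta)$, equations (19) and (2) give
$$\sqrt N\|\mathcal H_\eta v\|\le\sqrt{EN}\|\mathcal Z_\eta v\|+\big(E+\sqrt{EN}\,\Delta(\theta,\eta)\big)\|B[v]\|.$$
Squaring shows that $\Gamma_N(\eta)\le2E+2\sqrt{EN}\Delta(\theta,\eta)$. Write $\Delta_j=\Delta(\theta,\widehat\theta_j)$, $y_j=N_j\Delta_j^2$, and $E_j^\star=\Gamma_{N_j}(\theta)$. Then
$$E_j\le2E_j^\star+2\sqrt{E_j^\star y_j}.\tag{23}$$

Let $v=\widehat\theta_{j+1}-\theta$, and let $\chi_j$ be the variable of Lemma 4 for epoch $j$. By the choice of $E_j$, both $N_j\|\mathcal Z_{\widehat\theta_j}v\|^2$ and $N_j\|\mathcal H_{\widehat\theta_j}v\|^2$ are at most $E_j\chi_j$. Equations (4) and (2), with Assumption 2, yield
$$\Delta_{j+1}\le2C_1\sqrt{E_j\chi_j/N_j}+\tfrac14\Delta_j,\qquad\text{so}\qquad y_{j+1}\le16C_1^2E_j\chi_j+\tfrac14y_j .$$
Apply (21) on the event $\{\|x_{\tau_j}\|^2\le N_j\}$. Its complement has probability at most $C/N_j$ by (20), and $y_{j+1}\le CN_j$ always. Therefore
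$$\mathbb Ey_{j+1}\le C\,\mathbb EE_j+\tfrac14\mathbb Ey_j+C\le CE_j^\star+\tfrac12\mathbb Ey_j,$$
where the second step uses (23) and Young's inequality. It follows that $\sum_{j\le J}\mathbb Ey_j\le C\sum_{j\le J}E_j^\star$.

By (20), the expected control loss in epoch $j$ is at most
$$C\,\mathbb E\big[\Delta_j^2(N_j+\|x_{\tau_j}\|^2)+E_j\big]\le C(1+\mathbb Ey_j+\mathbb EE_j).\tag{24}$$
By (23), this is at most $C(E_j^\star+\mathbb Ey_j)$. Sum over the epochs that start before $T$ and apply Lemma 2. ∎

### 4.3. Local regret

*Proof of Theorem 1, part 1.* The uniform bound follows from (22) and $\Gamma_N\le\bar y\sqrt N$.

Fix a CI center with exponents $\lambda$ and $\alpha$. Let $\theta$ belong to the set in (7), let $N\le T$, and put $r=\varepsilon N^{-1/4}$. Then $\theta=\theta_0+rm$ with $\|m\|\le1$. We claim that $\Gamma_N(\theta)\le CN^\alpha$. We may assume $r\le r_0$, because the other values of $N$ are bounded.

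For $0<s\le1$ and $n\in\mathcal N$,
$$\|\mathsf h(m,n)\|\le C\big(s^{\lambda-1}\|\mathsf z(m,n)\|+s^\lambda\|n\|\big).$$
To see this, normalize $\|n\|=1$ and set $s'=\max\{s,\|\mathsf z(m,n)\|\}$. The left side is then at most $\omega_{\theta_0}(s')\le C(s')^\lambda\le Cs^{\lambda-1}s'$.

Choose $s=r^{1/(2-\lambda)}$, so that $r\le s$ and $rs^\lambda=s^2$. Substituting in (13) and using (6) gives, for every $v$,
$$\|\mathcal H_\theta v\|\le C\big(s^{\lambda-1}\|\mathcal Z_\theta v\|+s^2\|B[v]\|\big).$$
Both $s^{2\lambda-2}$ and $\sqrt Ns^2$ have order $N^\alpha$. Thus (19) holds with $E=CN^\alpha$, which proves the claim. The sum in (22) is $O(T^\alpha)$ if $\alpha>0$ and $O(\log T)$ if $\alpha=0$. ∎

## 5. Regret Lower Bounds

### 5.1. From control loss to testing

**Lemma 5.** Under Assumptions 1–3, there are $c_0,C_0,T_0>0$ with the following property. Let $T\ge T_0$, and let $\theta$ and $\eta=\theta+v$ be distinct points of $\Theta$ with $T\|\mathcal Z_\theta v\|^2\le c_0$. Then every policy satisfies
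$$\max\{R_T^\pi(\theta),R_T^\pi(\eta)\}\ge c_0\min\{\|v\|^{-2},\,T\|\mathcal H_\theta v\|^2\}-C_0.\tag{25}$$
For Gaussian noise, it also satisfies
$$\max\{R_T^\pi(\theta),R_T^\pi(\eta)\}\ge c_0T\|\mathcal H_\theta v\|^2e^{-C_0\|v\|^2R_T^\pi(\theta)}-C_0.\tag{26}$$

*Proof.* We may assume that both regrets are finite and that $c_0\le1$. Put $t=\lfloor T/2\rfloor$. Let $\mathrm{TV}$ be the total variation distance between the two laws of $(x_0,u_0,\dots,x_t)$.

Let $D=K_\eta-K_\theta$, and let $q$ be a leading unit right singular vector of $D$. On every trajectory,
$$L_t(\theta)+L_t(\eta)\ge\tfrac12\sum_{k<t}\|Dx_k\|^2\ge c\|D\|^2\sum_{k<t}(q^\top x_k)^2.$$
Apply the small-ball bound (31) of Appendix B and Azuma's inequality. The right side is then at least $2c_1T\|D\|^2$, for a constant $c_1>0$, outside an event of $\mathbb P_\eta$-probability at most $e^{-cT}$. The event $\{L_t(\theta)\ge c_1T\|D\|^2\}$ is a test between the two laws, and its two error probabilities sum to at least $1-\mathrm{TV}$. Hence
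$$\mathbb E_\theta L_t(\theta)+\mathbb E_\eta L_t(\eta)\ge c_1T\|D\|^2(1-\mathrm{TV}-e^{-cT}).$$
Lemma 2 and (5) now give
$$R_T^\pi(\theta)+R_T^\pi(\eta)\ge cT\|\mathcal H_\theta v\|^2(1-\mathrm{TV})-C.\tag{27}$$

The conditional means of $x_{k+1}$ under the two models differ by
$$d_k=(\mathcal Z_\theta v)x_k+B[v](u_k+K_\theta x_k).$$
By Lemma 2,
$$\mathcal I:=\mathbb E_\theta\sum_{k<t}\|d_k\|^2\le C\big[T\|\mathcal Z_\theta v\|^2+\|v\|^2(1+R_T^\pi(\theta))\big].\tag{28}$$
If $1+R_T^\pi(\theta)\ge c_0\|v\|^{-2}$, then (25) holds. Otherwise $\mathcal I\le2Cc_0$. Appendix C.1 shows that $\mathrm{TV}\le C\mathcal I^{1/3}$. For small $c_0$ we get $\mathrm{TV}\le1/2$, and (27) gives (25).

For Gaussian noise, the chain rule bounds the relative entropy $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\eta)$ by $C\mathcal I$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [18, Lemma 2.6], with (27) and (28), gives (26). ∎

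### 5.2. The lower bound at almost every center

We attach to each center a short segment of the fiber, on most of which the local regret must be large. To turn this into a volume bound, we need the segments to vary regularly with the center.

**Lemma 6.** Under Assumption 2, almost every point of $\mathcal C_+$ is the midpoint of an open ball $V$ of the fiber, with closure in $\mathcal C$, that has the following properties. The exponent $\lambda$ is constant on $V$. For all sufficiently small $s$, we have $\omega_{\theta_0}(s)\asymp s^\lambda$ uniformly on $V$, and there are maximizers $m(\theta_0,s),n(\theta_0,s)$ in (9) such that $\theta_0\mapsto s^{1-\lambda}n(\theta_0,s)$ is $\frac12$-Lipschitz on $V$.

The proof is in Appendix C.2.

*Proof of Theorem 1, part 2.* Fix a ball $V$ from Lemma 6, with exponents $\lambda<1$ and $\alpha>0$. The constants and horizon thresholds below depend on $V$, but not on $\theta_0\in V$, $\kappa$, or $\pi$. Set
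$$r=\tfrac12\varepsilon T^{-1/4},\qquad s=r^{1/(2-\lambda)},\qquad\delta=s^{1-\lambda}.$$
Then $\delta\to0$, $\delta s=r$, and $\delta^{-2}\asymp Tr^2s^2\asymp T^\alpha$.

For $\theta_0\in V$, take the maximizers $m,n$ from Lemma 6. Put $\theta=\theta_0+rm$ and $v=\delta\tilde n$. By (12), for large $T$,
$$\|v\|\le2\delta,\qquad\|\mathcal Z_\theta v\|\le Cr^2,\qquad\|\mathcal H_\theta v\|\asymp rs.$$
For $\ell\in[0,1]$, define the plant $\theta^\ell=\theta+\ell v$ and the center $\Phi_\ell(\theta_0)=\theta_0+\ell\delta n$. Their distance is at most $r+C\delta r<2r$. Thus $\theta^\ell$ belongs to the local ball of $\Phi_\ell(\theta_0)$.

By (4), $\Delta(\theta,\theta^\ell)\le Crs$. By (2), replacing $\theta$ with $\theta^\ell$ changes $\mathcal Z_\theta v$ and $\mathcal H_\theta v$ by at most $Crs\delta=Cr^2=o(rs)$. Hence
$$T\|\mathcal Z_{\theta^\ell}v\|^2\le C,\qquad T\|\mathcal H_{\theta^\ell}v\|^2\ge cT^\alpha.$$
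We can therefore choose a constant $\ell_0\in(0,1]$ such that Lemma 5 applies to every pair $\theta^\ell,\theta^{\ell'}$ with distinct $\ell,\ell'\in[0,\ell_0]$.

Let $\mathcal E=\{\theta_0\in\mathcal C:\mathfrak R_T^\pi(\theta_0)\le\kappa T^\alpha\}$. If $\Phi_\ell(\theta_0)$ and $\Phi_{\ell'}(\theta_0)$ both lie in $\mathcal E$, then (25) gives $\kappa T^\alpha\ge c(\ell-\ell')^2T^\alpha-C_0$. Consequently, for each $\theta_0\in V$,
$$\int_0^{\ell_0}\mathbf 1\{\Phi_\ell(\theta_0)\in\mathcal E\}\,d\ell\le C\sqrt{\kappa+T^{-\alpha}}.\tag{29}$$

Let $V'$ be the ball concentric with $V$ of half its radius. For $y\in V'$ and large $T$, the map $\theta_0\mapsto y-\ell\delta n(\theta_0,s)$ is a contraction of the closed $\delta$-ball about $y$. Its fixed point is a preimage of $y$, so $V'\subseteq\Phi_\ell(V)$. Since $\Phi_\ell$ is $\frac32$-Lipschitz,
$$\operatorname{vol}(\mathcal E\cap V')\le(3/2)^{\dim\mathcal N}\operatorname{vol}\{\theta_0\in V:\Phi_\ell(\theta_0)\in\mathcal E\}.$$
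Average over $\ell\in[0,\ell_0]$ and use Fubini's theorem with (29). This gives
$$\operatorname{vol}(\mathcal E\cap V')\le C\sqrt{\kappa+T^{-\alpha}}.$$

Countably many balls $V'$ cover almost all of $\mathcal C_+$. Since the fiber has finite volume, finitely many of them cover all but an arbitrarily small volume. This proves (14).

Finally, a center with $\mathfrak R_T^\pi(\theta_0)=o(T^{\alpha(\theta_0)})$ belongs to the set in (14) for every $\kappa$ and all large $T$. By Fatou's lemma, such centers form a null set. ∎

### 5.3. Exceptional centers

*Proof of Theorem 3, parts 1 and 3.* Let $\alpha(\theta_0)=1/4$, and take unit vectors $m,n$ satisfying (11). Put $r=\frac12\varepsilon T^{-1/4}$, $\theta=\theta_0+rm$, and $v=\delta\tilde n$. For all small $\delta\ne0$, and all $T$ above a threshold independent of $\delta$, equation (12) gives
$$\|v\|\le2|\delta|,\qquad T\|\mathcal Z_\theta v\|^2\le C\delta^2\le c_0,\qquad T\|\mathcal H_\theta v\|^2\ge c\delta^2\sqrt T.\tag{30}$$
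The plants $\theta$ and $\theta+v$ lie in the local balls of $\theta_0$ and $\theta_0+\delta n$, respectively.

For part 1, Theorem 2 gives $\alpha=1/4$ throughout $\mathcal C_+$. Apply (25) with $T=\lceil\delta^{-8}\rceil$. There is $\kappa(\theta_0)>0$ such that, for all small $\delta\ne0$,
$$\max\{\mathfrak R_T^\pi(\theta_0),\mathfrak R_T^\pi(\theta_0+\delta n)\}\ge\kappa(\theta_0)T^{1/4}.$$
For positive integers $i,j$, let $\Omega_{ij}$ consist of the centers in $\mathcal C_+$ with $\kappa(\theta_0)>1/i$ and $\mathfrak R_T^\pi(\theta_0)\le T^{1/4}/i$ for all $T\ge j$. Since $n$ spans $\mathcal N$, the last display shows that every point of $\Omega_{ij}$ is isolated in $\Omega_{ij}$. Each of these sets is therefore countable. Their union contains all centers in $\mathcal C_+$ with local regret $o(T^{1/4})$.

For part 3, fix $\delta$ and use $R_T^\pi(\theta)=O(\log T)$ in (26). With (30), this gives
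$$\max\{R_T^\pi(\theta),R_T^\pi(\theta+v)\}\ge c\delta^2T^{1/2-C'\delta^2}-C_0,$$
where $C'$ depends on the policy but not on $\delta$. For small $\delta$ the right side grows polynomially, so the maximum is eventually attained at $\theta+v$. Take $C_\pi=2C'$. ∎

## 6. Illustrations

This section proves Theorem 2. For its first assertion, let $n$ span $\mathcal N$. If (11) has no solution, then $\ker\mathsf z(\cdot,n)\subseteq\ker\mathsf h(\cdot,n)$. These maps are linear in $m$, so $\|\mathsf h\|\le C\|\mathsf z\|$ and $\alpha=0$. Otherwise $\alpha=1/4$.

In the examples, $Q=I$, $R=I$, and $\Theta$ is a sufficiently small ball about one of the indicated centers.

### 6.1. The scalar plant

Consider $x_{t+1}=ax_t+bu_t+w_{t+1}$ with $\theta=(a,b)$ and $b\ne0$. Then
$$Y_\theta=\frac{aP_\theta}{1+b^2P_\theta},\qquad K_\theta=bY_\theta.$$
The kernel of $\mathcal Z_\theta$ is spanned by $(K_\theta,1)$, which $\mathcal H_\theta$ maps to $Y_\theta$. Thus CI holds exactly on the fiber $a=0$. There $P_\theta=1$, $\mathcal H=0$, and $\mathcal Z$ is surjective. For $m=(1,0)$ and $n=(0,1)$,
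$$DK[m]=\frac b{1+b^2}\ne0,\qquad\mathsf z(m,n)=0,\qquad\mathsf h(m,n)=\frac1{1+b^2}.$$
Hence $\alpha=1/4$ on the whole fiber.

### 6.2. A family with known state matrix

The remaining examples have a scalar first state and the form
$$x^{(1)}_{t+1}=w^{(1)}_{t+1},\qquad x^{(2)}_{t+1}=Mx^{(1)}_t+Du_t+w^{(2)}_{t+1}.$$
The state matrix is nilpotent, and the optimal input minimizes $\|u\|^2+\|Mx^{(1)}+Du\|^2$. Thus $K=[\,k\ \ 0\,]$, and the only nonzero block of $Y$ is the vector $\phi$, where
$$\phi=M-Dk,\qquad k=D^\top\phi.$$
Omitting zero blocks, $\mathcal Z_\theta v=M[v]-D[v]k$ and $\mathcal H_\theta v=D[v]^\top\phi$.

Take $\theta=(\mu,\nu)$ with $\nu\ne0$, and
$$M=\begin{bmatrix}1\\0\end{bmatrix},\qquad D=\begin{bmatrix}1&0\\\mu&\nu\end{bmatrix}.$$
Only the input matrix is unknown. We find $\phi_2=-\mu/(2+\mu^2+2\nu^2)$ and $k_2=\nu\phi_2$.

At $\mu=0$, we have $k=\phi=(1/2,0)$, $\mathcal Zv=(0,-v_1/2)$, and $\mathcal H=0$. So $\mu=0$ is a CI fiber with $DK\ne0$. The range of $D[n]$ lies in that of $\mathcal Z$, so $\mathsf z=0$. For $m=(1,0)$ and $n=(0,1)$, we have $\|\mathsf h(m,n)\|=1/(2+2\nu^2)$. Again $\alpha=1/4$ on the whole fiber.

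### 6.3. All intermediate rational exponents

Fix integers $0<q<p$. We construct a fiber on which $\lambda=q/p$. By (10), this realizes every rational $\alpha\in(0,1/4)$.

Let $\theta=(\mu,\nu)\in\mathbb R^{p+3}\times\mathbb R^p$, and write $\nu^+=(\nu_2,\dots,\nu_p,0)$. The input has scalar components $u^0,u^1,u^2$ and vector components $u^3,u^4\in\mathbb R^p$. Define $M$ and $D$ by the four blocks
$$Mx^{(1)}+Du=\begin{bmatrix}\mu x^{(1)}+(u^0,u^1,u^2,u^3)\\ u^1\nu-u^0\nu^++u^3+u^4\\ \nu\otimes u^4\\ u^0+\nu_{q+1}u^2\end{bmatrix}.$$
At $\mu=0$, both $k$ and $\phi$ vanish. Hence $\mathcal H=0$, the range of $\mathcal Z$ is the first block, and $\{\mu=0\}$ is a CI fiber. We identify $\mathcal N$ with $\mathbb R^p$.

At any center $(0,\nu)$, the derivatives of $k$ and $\phi$ in direction $m$ are the unique solution of
$$\dot\phi=M[m]-D\dot k,\qquad\dot k=D^\top\dot\phi.$$
Writing $\dot\phi_1,\dots,\dot\phi_4$ for the four blocks, we obtain
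$$\begin{aligned}\mathsf z&=\big(0,\ \dot k^1n-\dot k^0n^+,\ n\otimes\dot k^4,\ n_{q+1}\dot k^2\big),\\ \mathsf h&=\big(-\langle n^+,\dot\phi_2\rangle,\ \langle n,\dot\phi_2\rangle,\ n_{q+1}\dot\phi_4,\ 0,\ (n\otimes I)^\top\dot\phi_3\big).\end{aligned}$$
The first linear equation gives $\dot\phi_3=-\nu\otimes\dot k^4$ and $\dot\phi_4=-\dot k^0-\nu_{q+1}\dot k^2$. The $u^4$ row of the second then gives $\dot\phi_2=(1+\|\nu\|^2)\dot k^4$. Therefore
$$\|\mathsf h\|\le|\dot k^0n_{q+1}|+C\|\mathsf z\|.$$

To bound $\omega$ from above, suppose $\|m\|,\|n\|\le1$ and $\|\mathsf z\|\le s\le1$. With $n_{p+1}=0$, we have $|\dot k^1n_i-\dot k^0n_{i+1}|\le s$ for $1\le i\le p$. There are two cases.

- If $|\dot k^1|\ge|\dot k^0|$, backward induction gives $|\dot k^1n_i|\le ps$ for all $i$. Hence $|\dot k^0n_{q+1}|\le ps$.
- Otherwise, put $\zeta=\dot k^1/\dot k^0$ and $b_i=\dot k^0n_i$. Forward induction gives $|b_{i+1}-\zeta^ib_1|\le is$. In particular $|\zeta|^p|b_1|\le ps$, and so $|b_{q+1}|\le(ps)^{q/p}|b_1|^{1-q/p}+qs$.

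Since $b_1$ is bounded, $\omega(s)\le Cs^{q/p}$.

For the reverse bound, let $\zeta\in(0,1]$ and prescribe $\dot k=(1,\zeta,0,\nu^+-\zeta\nu,0)$. The first equation gives $\dot\phi_2=0$, $\dot\phi_3=0$, and $\dot\phi_4=-1$, so the $u^4$ row of the second equation holds. Its other rows determine $\dot\phi_1$. The first block of the first equation then determines the $\mu$ component of a direction $m$, bounded uniformly in $\zeta$. In particular $DK\ne0$.

With $n=(1,\zeta,\dots,\zeta^{p-1})$, we get $\|\mathsf z\|=\zeta^p$ and $\|\mathsf h\|=\zeta^q$. Rescaling $m$ and $n$ by fixed constants gives $\omega(s)\ge cs^{q/p}$ for small $s$. Thus $\lambda=q/p$ at every center of the fiber, and Theorem 2 is proved. ∎

## 7. Conclusion

Controller identifiability gives logarithmic local regret when the center is supplied. On a small fixed parameter ball, and under the stated noise assumptions, the best general guarantee it gives a single policy is $T^{1/4}$. Two bilinear maps determine the exact exponent at almost every center of each fiber.

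We have not determined whether bounded regret can be retained without the center where $\alpha=0$ and the gain derivative vanishes. Our upper bound there is logarithmic. We have also not treated large parameter sets, on which stabilization itself must be learned.

## Appendix A. Riccati Equations and Control Loss

### A.1. Proof of Lemma 1

The argument is a form of the gradient domination calculation in [16]. Let $G=A_\eta-B_\eta K_\theta=F_\theta+\mathcal Z_\theta v$, and let $X$ solve $X=Q+K_\theta^\top RK_\theta+G^\top XG$. By (3), the Lyapunov operators of $G$ and $F_\eta$ have uniformly bounded inverses. Subtracting (1) gives $\|X-P_\theta\|\le C\|\mathcal Z_\theta v\|$. With $g=B_\eta^\top XG-RK_\theta$, it follows that
$$\|XG-Y_\theta\|+\|g-\mathcal H_\theta v\|\le C\|\mathcal Z_\theta v\|.$$

Put $D=K_\eta-K_\theta$ and $U=X-P_\eta$. Completing the square gives $U=G^\top UG+D^\top S_\eta D$. Hence $U\succeq0$ and $\|U\|\le C\|D\|^2$. Since $G=F_\eta+B_\eta D$ and $g=B_\eta^\top(XG-Y_\eta)+RD$, we get
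$$\|XG-Y_\eta\|+\|g\|\le C\|D\|.$$

Next, expand $Q+K_\eta^\top RK_\eta+F_\eta^\top XF_\eta$ about $K_\theta$ and subtract (1) at $\eta$. This yields
$$U-F_\eta^\top UF_\eta=D^\top g+g^\top D-D^\top(R+B_\eta^\top XB_\eta)D.$$
Take the inner product with $\Sigma=\sum_{i\ge0}F_\eta^i(F_\eta^\top)^i$, which is uniformly bounded and satisfies $\Sigma\succeq I$. The left side becomes $\operatorname{tr}U\ge0$, so $\lambda_{\min}(R)\|D\|^2\le C\|D\|\|g\|$. Thus $\|D\|\le C\|g\|$. Together with the first two displays, this proves (4) and (5). ∎

### A.2. Proof of Lemma 2

Let $P_{\theta,h}$ be the Riccati matrix with $h$ steps remaining, and let $J_\theta=\operatorname{tr}(P_\theta W)$. By [1, Lemma 4] and compactness, there is $\beta<1$ such that $\|P_{\theta,h}-P_\theta\|\le C\beta^h$ and $|V_T^\star(\theta)-TJ_\theta|\le C$ on $\Theta$.

Each claimed bound is trivial if its right side is infinite. Otherwise all second moments below are finite. With $e_k=u_k+K_\theta x_k$, the Bellman equation gives
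$$V_t^\pi(\theta)=tJ_\theta+x_0^\top P_\theta x_0-\mathbb E\,x_t^\top P_\theta x_t+\mathbb E\sum_{k<t}e_k^\top S_\theta e_k.$$
Taking $t=T$ proves the first claim.

By (3), $|x_{k+1}|_*^2\le\gamma|x_k|_*^2+C(\|e_k\|^2+\|w_{k+1}\|^2)$. Hence $\mathbb E\|x_t\|^2\le C(1+\mathbb EL_t)$ and $\mathbb E\sum_{k<t}\|x_k\|^2\le C(t+\mathbb EL_t)$. By dynamic programming, the expected cost from time $t$ onward is at least $\mathbb E\,x_t^\top P_{\theta,T-t}x_t+(T-t)J_\theta-C$. Therefore
$$R_T^\pi(\theta)\ge\lambda_{\min}(R)\,\mathbb EL_t-C\beta^{T-t}(1+\mathbb EL_t)-C.$$
For $t=\lfloor T/2\rfloor$ and large $T$, the other two claims follow. ∎

### A.3. Proof of Lemma 3

For every $v$,
$$\mathcal Z_\theta v=\mathcal Zv-B[v](K_\theta-K_{\theta_0}),\qquad\mathcal H_\theta v=\mathcal Hv+B[v]^\top(Y_\theta-Y_{\theta_0}).$$
Insert $v=\tilde n$, use $\mathcal Zn=0$ and $\mathcal Hn=0$, and expand $K$ and $Y$ to first order. Their second derivatives are bounded on $\Theta$, which gives (12).

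For general $v$ with projection $n$, the vector $v'=v-\tilde n$ lies in $\mathcal N^\perp$, and
$$\mathcal Z_\theta v=-r\mathsf z(m,n)+\mathcal Zv'+O(r^2\|n\|+r\|v'\|).$$
The first two terms on the right are orthogonal, and $\|\mathcal Zv'\|\ge c\|v'\|$. For small $r$, it follows that
$$r\|\mathsf z(m,n)\|+\|v'\|\le C(\|\mathcal Z_\theta v\|+r^2\|n\|).$$
Combining this with $\|\mathcal H_\theta v\|\le\|\mathcal H_\theta\tilde n\|+C\|v'\|$ and (12) proves (13). ∎

## Appendix B. Estimation and Stability within an Epoch

We use two results from [1]. By its Lemma 8, Assumption 1 gives $a_0,p_0>0$ such that, under every policy and for every unit vector $q$,
$$\mathbb P(|q^\top x_{t+1}|\ge a_0\mid\mathcal F_t)\ge p_0.\tag{31}$$
Its Lemma 10 concerns the Gram matrix $V$ of a deterministic block of $n$ states satisfying this bound. If $\mathbb E\operatorname{tr}V\le Cn$, then $\mathbb P(V\not\succeq c'nI)\le C'n^{-2}$ for large $n$. The new constants depend only on $a_0,p_0,C$ and the dimension.

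*Proof of Lemma 4.* Put $\sigma=\sqrt{E/N}\le\sqrt{\bar y}$ and $G=A_\theta-B_\theta K_\eta$. During the epoch, $x_{t+1}=Gx_t+\zeta_{t+1}$ with $\zeta_{t+1}=\sigma B_\theta\xi_t+w_{t+1}$. These increments have conditional mean zero and bounded conditional variance. In every epoch, (3) gives $|x_{t+1}|_*^2\le\gamma|x_t|_*^2+C\|\zeta_{t+1}\|^2$. This proves (20).

Now condition on $\mathcal F_\tau$, with $\|x_\tau\|^2\le N$. By (20), the matrix $V=\sum x_tx_t^\top$ has expected trace at most $CN$. Apply the Gram bound to the states after the first. It gives $V\succeq cNI$ outside an event of probability at most $CN^{-2}$, where small $N$ is covered by enlarging $C$.

When $V\succeq cNI$, we have $\|\widehat G-G\|\le CN^{-1}\|\sum\zeta_{t+1}x_t^\top\|$. This martingale sum has second moment at most $CN$. On the exceptional event, the projection bounds the error by a constant. Hence $N\|\widehat G-G\|^2$ has bounded conditional mean.

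Similarly,
$$\sqrt{NE}(\widehat B-B_\theta)=\sum\big[(Gx_t+w_{t+1})\xi_t^\top+\sigma B_\theta(\xi_t\xi_t^\top-I)\big]$$
is a martingale sum with second moment at most $CN$. Thus $E\|\widehat B-B_\theta\|^2$ also has bounded conditional mean.

Finally, the fit projects $(\sqrt N\widehat G,\sqrt E\widehat B)$ onto a convex set containing $(\sqrt NG,\sqrt EB_\theta)$. Therefore $\chi\le N\|\widehat G-G\|^2+E\|\widehat B-B_\theta\|^2$, which proves (21). ∎

## Appendix C. Information Inequalities and Regular Selections

### C.1. The total variation bound

We prove $\mathrm{TV}\le C\mathcal I^{1/3}$ in the setting of Lemma 5. Stronger subadditivity inequalities for Hellinger distance are known [17], but a short stopping argument suffices here.

Assumption 3 gives $\|f-f(\cdot-d)\|_{L^2}^2\le\|d\|^2\|\nabla f\|_{L^2}^2$. The two transition laws at step $k$ therefore have Hellinger affinity at least $1-C\|d_k\|^2$.

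Fix $b>0$. Define a trajectory law $\mathbb P'$ with the same policy. It uses the transition of $\eta$ at step $k$ if $\sum_{i\le k}\|d_i\|^2\le b$, and that of $\theta$ otherwise. By backward induction, the conditional affinity of the remaining trajectory under $\mathbb P_\theta$ and $\mathbb P'$ is at least one minus $C$ times the unused part of the budget $b$. The full affinity is thus at least $1-Cb$, so $\mathrm{TV}(\mathbb P_\theta,\mathbb P')\le C\sqrt b$.

The laws $\mathbb P'$ and $\mathbb P_\eta$ agree on the event $\{\sum_{k<t}\|d_k\|^2\le b\}$. By Markov's inequality under $\mathbb P_\theta$, its complement has $\mathbb P'$-probability at most $\mathcal I/b+C\sqrt b$. Hence $\mathrm{TV}\le2C\sqrt b+\mathcal I/b$. Optimizing over $b$ proves the bound. ∎

### C.2. Proof of Lemma 6

We use the following facts from semialgebraic geometry [19, 20].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
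- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open set is $C^1$ outside a relatively closed semialgebraic set with empty interior.
- The boundary of a semialgebraic set has dimension less than that of the ambient space, and $\dim(\overline X\setminus X)<\dim X$ for nonempty semialgebraic $X$.

The map $\theta\mapsto P_\theta$ is semialgebraic, because $P_\theta$ is the unique positive semidefinite Riccati solution. Hence (8) and (9) are jointly semialgebraic in their arguments and $\theta_0\in\mathcal C$. Choose semialgebraic maximizers $m(\theta_0,s)$ and $n(\theta_0,s)$.

Identify the fiber isometrically with an open ball in $\mathbb R^k$. A *box at $\theta_0$* is a set $V\times(0,s_0)$, where $V$ is an open ball about $\theta_0$. Let $X\subseteq\mathcal C\times(0,1)$ be semialgebraic. We claim that almost every $\theta_0$ has a box that is contained in $X$ or disjoint from it.

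Indeed, the boundary of $X$ in $\mathcal C\times(0,1)$ has dimension at most $k$. Its closure therefore meets $\{s=0\}$ in a set of dimension less than $k$. At every other $\theta_0$, a small box misses this boundary. Boxes are connected, which proves the claim.

Fix a rational $\lambda\in[0,1)$, and put $g(\theta_0,s)=s^{1-\lambda}n(\theta_0,s)$. Apply the claim to the following countably many sets.

- The set where $g$ is not locally $C^1$. It has empty interior, so it contains no box.
- For each pair of fiber coordinates $i,l$ and each sign, the set where $g$ is locally $C^1$ and $\pm\partial_ig_l>1/(2k)$. It contains no box, since $g(\cdot,s)\to0$ uniformly as $s\downarrow0$.
- For each integer $j\ge1$, the set $X_j$ where $s^\lambda/j\le\omega_{\theta_0}(s)\le js^\lambda$. If $\lambda(\theta_0)=\lambda$, then some $X_j$ meets every box at $\theta_0$.

Thus almost every center with exponent $\lambda$ has a box that lies in some $X_j$ and misses all sets of the first two kinds. On this box the exponent equals $\lambda$, and the derivative of $g$ in $\theta_0$ has norm at most $1/2$. There are only countably many values of $\lambda$, so the lemma follows. ∎

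## Appendix D. Regret Bounds with Prescribed Centers

### D.1. Proof of Theorem 3, part 2

First take finitely many CI centers, with pairwise distances greater than $4\rho>0$. Let $T$ be large enough that $r=\varepsilon T^{-1/4}<\rho$ and the closed $r$-balls about these centers lie in $\Theta$. Suppose $\theta$ lies in the ball about $\theta_0$. The policy first selects a center and then learns within its ball.

*Selection.* Run $M=\lceil4\log T\rceil$ epochs with fixed parameters $(\eta,N,N)$. Each epoch votes for the center nearest its output, and a center with the most votes is selected. Let $b_i$ indicate that epoch $i$ has error greater than $\rho$. If $b_i=0$, its vote is correct. With $U_i=\|x_{iN}\|^2$, Lemma 4 and (6) give
$$\mathbb P(b_i=1\mid\mathcal F_{iN})\le\frac{C(1+U_i)}N,\qquad\mathbb E[U_{i+1}\mid\mathcal F_{iN}]\le C(1+\gamma^NU_i).$$
For a sufficiently large constant $N$, it follows that
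$$\mathbb E\big[4^{b_i}(1+U_{i+1}/\sqrt N)\mid\mathcal F_{iN}\big]\le\tfrac32(1+U_i/\sqrt N).$$
Iterating and applying Markov's inequality gives $\mathbb P(\sum_ib_i\ge M/2)\le C(3/4)^M\le C/T$. By (20), this phase has expected control loss $O(\log T)$.

*Learning.* Restart Algorithm 1 with $\Theta$ replaced by the selected ball and with $E_j=1$. The bound (20) holds whether or not the selection is correct. An incorrect selection therefore contributes $O(1)$ to the expected loss.

After a correct selection, $v=\widehat\theta_{j+1}-\theta$ has norm at most $2r$. CI gives $\|\mathcal H_{\theta_0}v\|\le C\|\mathcal Z_{\theta_0}v\|$, so (4) and (2) yield
$$\Delta_{j+1}\le C(\|\mathcal Z_{\widehat\theta_j}v\|+r^2).$$
Since $N_jr^4\le\varepsilon^4$, we have $y_{j+1}\le C(\chi_j+1)$. Apply (21), and bound the contribution of $\{\|x_{\tau_j}\|^2>N_j\}$ as in Proposition 2. By (24), each epoch then contributes $O(1)$. Lemma 2 gives $O(\log T)$ local regret at each of the finitely many centers.

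Now enumerate a countable set. For its first $i$ centers, the construction gives local regret at most $C^{(i)}\log T$ when $T\ge T^{(i)}$. Choose $i(T)\to\infty$ slowly enough that $C^{(i(T))}\le g_T$ and $T^{(i(T))}\le T$ for large $T$. At horizon $T$, use the policy for the first $i(T)$ centers. ∎

### D.2. Proof of Proposition 1

CI at $\theta_0$, equation (2), and Lipschitz continuity of $K$ and $Y$ give
$$\|\mathcal H_\theta v\|\le C\big(\|\mathcal Z_\theta v\|+\|\theta-\theta_0\|\,\|B[v]\|\big).$$
Thus $\Gamma_N(\theta)\le C(1+\|\theta-\theta_0\|\sqrt N)$, and (22) proves (16).

For (17), take unit vectors $m,n$ satisfying (11). Put $\rho=\frac12\min\{r,T^{-1/6}\}$ and $\theta=\theta_0+\rho m$. Let $v=\kappa\rho\tilde n$, where $\tilde n$ is formed with displacement $\rho$ and $\kappa>0$ is a small constant. Both $\theta$ and $\theta+v$ lie within distance $r$ of $\theta_0$. By (12),
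$$T\|\mathcal Z_\theta v\|^2\le C\kappa^2T\rho^6\le c_0,\qquad T\|\mathcal H_\theta v\|^2\ge cT\rho^4,\qquad\|v\|^{-2}\ge\rho^{-2}\ge T\rho^4.$$
Now (25) gives (17).

For the upper bound in (18), use (15) when $r\le T^{-1/6}$. Otherwise use (16), noting that $\log T\le Cr\sqrt T$ in this range.

For the lower bound, let $\theta_0=(0,b)$, $\theta=(r/2,b)$, and $v=\delta(K_\theta,1)$, where $\delta^2=\min\{r^2/16,\,1/(r\sqrt T)\}$. For small $r$, both plants lie in the $r$-ball. We have $\mathcal Z_\theta v=0$, $\|v\|\le2\delta$, and $|\mathcal H_\theta v|\asymp\delta r$. Thus (25) gives $\mathcal R_T(r)\ge c\min\{Tr^4,r\sqrt T\}-C$. Combining this with the lower bound in (15) proves (18). ∎

## References

[1] Z. Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

[2] Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

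[3] M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

[4] A. Cassel, A. Cohen, and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.

[5] Y. Jedra and A. Proutiere. Minimal expected regret in linear quadratic control. *AISTATS*, 2022.

[6] J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters* 8, 1986.

[7] I. Ziemann and H. Sandberg. On uninformative optimal policies in adaptive LQR with unknown B-matrix. *L4DC*, 2021.

[8] L. Vignola, M. Zeilinger, and B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

[9] Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.

[10] J. Hájek. Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium*, vol. 1, 1972.

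[11] L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* 1, 1953.

[12] V. Vovk. Superefficiency from the vantage point of computability. *Statistical Science* 24, 2009.

[13] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 1996.

[14] T. M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics* 1, 1973.

[15] D. W. K. Andrews and X. Cheng. Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80, 2012.

[16] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[17] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX–RANDOM*, 2009.

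[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[20] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
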